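\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Almost Every Kuramoto Coupling with Sufficiently Many Harmonics Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Identical all-to-all phase oscillators whose coupling function is a sum of $L$ harmonics are considered. We call a coupling universal if every diffeomorphism of every closed connected manifold is approximated, to any given $C^r$ accuracy, by a return map on an invariant manifold of the phase-difference system, once the number of oscillators is large enough. We prove that there is an absolute, very large constant $L_0$ such that, for each $L\ge L_0$, all couplings with $L$ harmonics outside a proper algebraic subset are universal. An open dense set of smooth couplings is universal as well. These invariant manifolds need not attract. They can be made attracting for a nonempty open set of couplings. For large $L$, this set includes couplings with positive amplitudes and arbitrarily small phase lags, for which synchrony is also stable. The coupling is fixed throughout: only the numbers of oscillators in the clusters and their initial phases depend on the dynamics to be reproduced.
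\end{abstract}

\section{Introduction}\label{sec:intro}

Kuramoto showed that weakly coupled oscillators can be described by their phases and a single periodic coupling function~\cite{kuramoto}. For identical oscillators coupled all-to-all, two cases are well understood. With one harmonic, the constants of motion of Watanabe and Strogatz~\cite{ws} make the phase differences effectively two-dimensional, and the attractors have been classified~\cite{em}. With an odd coupling the system is a gradient flow~\cite{abb}, and there are criteria for almost global synchronization that hold for any number of oscillators~\cite{pry}.

Much less is known when several harmonics and phase lags are present together. Tripathi, Kudeyt, G\"ok\c{c}en, \c{S}ahin and Karabacak~\cite{source} consider finitely many harmonics with positive amplitudes and lags smaller than $\pi/2$, and certify synchronization on arcs by semidefinite programming. Related certificates address almost global synchronization~\cite{density}. This raises the question of what such a model can do outside the arcs, and whether having finitely many harmonics limits its behavior as the network grows.

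Existing results concern particular behaviors and specially chosen couplings. Orosz, Moehlis and Ashwin~\cite{oma} design couplings that stabilize given cluster states. Bick et al.~\cite{bick} found chaos numerically for four, five and seven oscillators, and asked whether one coupling can have chaotic attractors in all large networks. Chaos has since been observed for four oscillators with two harmonics~\cite{ago}. Karatetskaia, Kazakov, Safonov and Turaev~\cite{kkst} proved that four oscillators have Lorenz attractors for couplings near a triple instability of the splay state.

We prove that, beyond an absolute number of harmonics, there is typically no limitation at all. If the Fourier coefficients of the coupling avoid the zero set of one polynomial, then this single coupling reproduces every diffeomorphism of every closed connected manifold, up to an arbitrarily small error, in all sufficiently large networks (Theorem~\ref{thm:generic}). For an open set of couplings in the class of~\cite{source}, again with many harmonics, all these dynamics occur on attracting manifolds (Theorem~\ref{thm:stable}). The numbers of harmonics that we need are enormous, and the size of the network depends on the coupling and on the dynamics to be reproduced.

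Several ingredients come from elsewhere. Realizing prescribed dynamics on invariant manifolds is a method of Pol\'a\v{c}ik~\cite{polacik}, which Vakulenko~\cite{vakulenko} applied to circuits with fast and slow units. In those works the equation is adapted to the dynamics. Our notion of universality is modeled on that for maps~\cite{turaev}. We also use Lie brackets to steer ensembles, as in~\cite{as}, the storage of many numbers in one frequency, as in universal formulae~\cite{bosh}, and the design of a coupling through its derivatives at finitely many phase differences, as in~\cite{oma}. The main new step is to program a \emph{given} coupling through the sizes of its clusters.

Sect.~\ref{sec:notation} collects definitions and two standard tools, and Sect.~\ref{sec:model} introduces the model. In Sect.~\ref{sec:poly}, all dynamics are produced by a population of scalar units and a controller of fixed dimension and degree. In Sect.~\ref{sec:circuits}, this system is simulated by circuits with almost any sufficiently large interaction matrix. In Sect.~\ref{sec:main}, the circuits are built from clusters and the theorems are proved. Examples and concluding remarks follow in Sects.~\ref{sec:examples} and~\ref{sec:conc}.

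\section{Notations and Definitions}\label{sec:notation}

We write $\T=\R/2\pi\mathbb{Z}$, and $\mathbf 1$ for a vector of ones. Smooth means $C^\infty$. A property of the points of a real affine space is \textit{generic} if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure.

\begin{definition}
A \textup{target} consists of a closed connected smooth manifold $\mathcal M$, a smooth diffeomorphism $\Phi$ of $\mathcal M$, an integer $r\ge1$, and an open neighborhood $\mathcal N$ of $\Phi$ in $\mathrm{Diff}^r(\mathcal M)$. A compact invariant $C^r$ manifold $\mathcal A$ of a flow \textup{carries} the target if the flow on $\mathcal A$ has a global cross-section whose return map is $C^r$-conjugate to a member of $\mathcal N$.
\end{definition}

We use $r$-normal hyperbolicity in the sense of~\cite{hps}: the normal directions are exponentially contracted or expanded, at rates that eventually dominate the $r$th powers of the tangential rates. If none is expanded, the manifold is \textit{$r$-normally attracting}, and in particular asymptotically stable.

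The systems below come with scalar linear equations $\dot\xi=\lambda\xi$, where $\lambda$ is a function of the state. These will describe the breakup of clusters, and we call the functions $\lambda$ \textit{splitting rates}. A system \textit{realizes} a target if it has an $r$-normally hyperbolic manifold $\mathcal A$ that carries the target. It realizes the target \textit{stably} if $\mathcal A\times\{0\}$ is $r$-normally attracting for the system extended by the variables $\xi$.

\begin{lemma}[Persistence~\cite{hps,fenichel}]\label{lem:persist}
\leavevmode
\begin{enumerate}[(i)]
\item Realization and stable realization persist under changes of the vector field and the splitting rates that are small in $C^{r+1}$ near $\mathcal A$.
\item Consider $\dot u=a(u,w,\varepsilon)$, $\varepsilon^p\dot w=b(u,w,\varepsilon)$, with $a,b$ smooth and $p\ge1$; the variable $w$ may be absent. Let $b(u,w_0(u),0)=0$ with $w_0$ smooth. Suppose that the reduced system $\dot u=a(u,w_0(u),0)$ realizes a target on $\mathcal A$, and that $\partial_wb(u,w_0(u),0)$ has no eigenvalue on the imaginary axis for $u\in\mathcal A$. Then the full system realizes the target for small $\varepsilon>0$.

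It does so stably if the reduced system does, $\partial_wb$ is Hurwitz there, and each splitting rate either converges to a splitting rate of the reduced system or tends uniformly to $-\infty$.
\end{enumerate}
\end{lemma}

Part (ii) is part (i) applied on Fenichel's slow manifold, whose normal rates are of order $\varepsilon^{-p}$.

We write $\exp(tV)$ for the flow of a vector field $V$. A \textit{word} in $V_1,\dots,V_s$ is a finite composition of maps $\exp(tV_j)$ with $t\in\R$.

\begin{lemma}[Product formulas~{\cite[Sect.~2.1]{am}}]\label{lem:words}
Let $V_1,\dots,V_s$ be smooth vector fields on an open subset of a Euclidean space. Let $V$ lie in the closure of the Lie algebra they generate, for uniform convergence of all derivatives on compact sets. On any compact set where $\exp(tV)$ is defined, and for any $r$, this map is a $C^r$ limit of words in $V_1,\dots,V_s$.
\end{lemma}

This follows by iterating the product formulas for the flows of a sum and of a bracket. Applying them to the prolongations of the fields to $r$-jets gives convergence in $C^r$.

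\section{Kuramoto Model with General Coupling}\label{sec:model}

For a smooth function $g\colon\T\to\R$ and $K>0$, the model is
\begin{equation}\label{eq:model}
\dot\theta_i=\omega+K\sum_{c=1}^d g(\theta_c-\theta_i),\qquad i=1,\dots,d.
\end{equation}
Let $\mathcal G_L\cong\R^{2L}$ be the space of couplings
\begin{equation*}
g(x)=\sum_{l=1}^L\alpha_l\sin(lx+\beta_l),
\end{equation*}
with coordinates $\alpha_l\cos\beta_l$ and $\alpha_l\sin\beta_l$. The class of~\cite{source} is the open subset where all $\alpha_l>0$ and $|\beta_l|<\pi/2$. In this class $g'(0)>0$, so synchrony is exponentially stable for every $d$.

\subsection{Phase-Difference System and Cluster States}

The \textit{phase-difference system} is the quotient of~\eqref{eq:model} by common rotations. It does not depend on $\omega$ or on a constant added to $g$. After rescaling time, we take $\omega=0$ and $K=1$.

\begin{definition}
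A coupling $g$ is \textup{universal} if for every target there is $d_0$ such that, for all $d\ge d_0$, the phase-difference system of~\eqref{eq:model} has an invariant manifold carrying the target. It is \textup{stably universal} if these manifolds can be chosen $r$-normally attracting.
\end{definition}

Clusters with weights $m_1,\dots,m_q>0$ move according to
\begin{equation}\label{eq:weighted}
\dot\theta_j=v(\theta_j),\qquad v(\theta)=\sum_{c=1}^q m_c\,g(\theta_c-\theta).
\end{equation}
We consider~\eqref{eq:weighted} modulo common rotations, with splitting rates $v'(\theta_j)$.

\begin{lemma}\label{lem:integer}
If for every target there are $q$ and positive weights for which~\eqref{eq:weighted} realizes it (stably), then $g$ is (stably) universal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:persist}(i) and rescaling of time, the suitable weights form an open cone. For all large $d$ this cone contains an integer vector with sum $d$. For such weights, \eqref{eq:weighted} is the restriction of~\eqref{eq:model} to an invariant subspace with clusters of sizes $m_j$. Under the linearized flow, a perturbation supported in the $j$th cluster and having sum zero obeys $\dot\xi=v'(\theta_j)\xi$. These perturbations span a complement of the cluster subspace, which gives the stable case.
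\end{proof}

\section{A Universal Polynomial System}\label{sec:poly}

Consider $N$ identical scalar units that receive a common input from a controller $y\in\R^{11}$:
\begin{equation}\label{eq:poly}
\dot x_i=f(x_i)+P_0(S,y),\qquad \dot y_\nu=P_\nu(S,y),\qquad S=\sum_{i=1}^N x_i,
\end{equation}
where $1\le i\le N$ and $1\le\nu\le 11$. The splitting rates are $f'(x_i)$. In the next lemma, neither the dimension of $y$ nor the degrees depend on the target. This is why finitely many harmonics will suffice.

\begin{lemma}\label{lem:poly}
Every target is stably realized by a system~\eqref{eq:poly} with polynomials $f$ of degree at most $7$ and $P_0,\dots,P_{11}$ of degree at most $4$.
\end{lemma}

\begin{proof}
\textit{Step 1: extension of $\Phi$.} Let $N=2\dim\mathcal M+3$, and embed $\mathcal M$ in the box $\mathcal B=\prod_{i=1}^N(2i,2i+1)$, which is diffeomorphic to $\R^N$. In this dimension, the inclusion and its composition with $\Phi$ are isotopic embeddings. By isotopy extension~\cite[Ch.~8]{hirsch}, $\Phi$ extends to the time-one map $\Psi$ of a compactly supported time-dependent vector field on $\mathcal B$. Fix $\Lambda>1$ with $\|D\Phi^{\pm1}\|<\Lambda$. Composing $\Psi$ with a flow that fixes $\mathcal M$ and contracts the fibers of a tubular neighborhood, we may assume that the map induced by $D\Psi$ on the normal bundle has norm less than $\Lambda^{-r}$.

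Fix a compact neighborhood $\mathcal K\subset\mathcal B$ of $\mathcal M$, and put $\sigma_i=\log|\xi_i|$. Call a map $(x,\sigma)\mapsto(\widetilde\Psi(x),\sigma+c(x))$ on $\mathcal K\times\R^N$ \textit{good} if $\widetilde\Psi$ is an embedding with an invariant $C^r$ manifold in the interior of $\mathcal K$ on which
\begin{itemize}
\item $\widetilde\Psi$ is $C^r$-conjugate to a member of $\mathcal N$;
\item the tangential derivative and its inverse have norm less than $\Lambda$;
\item the norm of the normal derivative and all the numbers $\ee^{c_i(x)}$ are less than $\Lambda^{-r}$.
\end{itemize}
By~\cite[Theorem~4.1]{hps}, being good is an open condition in $C^r$.

\textit{Step 2: a good word.} Write $\partial_i=\partial_{x_i}$ and
\begin{equation*}
E_i[\varphi]=\varphi(x_i)\partial_i+\varphi'(x_i)\partial_{\sigma_i},\qquad E[\varphi]=\sum_iE_i[\varphi],\qquad Z=S\sum_i\partial_i.
\end{equation*}
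Let $\mathfrak g$ be the closed Lie algebra on $\mathcal B\times\R^N$ generated by $E[1]$, $E[x^3]$ and $Z$. Since $[E[x^a],E[x^b]]=(b-a)E[x^{a+b-1}]$, it contains $E[\varphi]$ for every polynomial $\varphi$. The sides of $\mathcal B$ are disjoint intervals, so polynomial approximation shows that it contains each $E_i[\varphi]$. For $i\ne j$,
\begin{equation*}
[E_i[x],[E_j[x],Z]]=-x_j\partial_i-x_i\partial_j,\qquad [E_j[x],\,x_j\partial_i+x_i\partial_j]=x_j\partial_i-x_i\partial_j.
\end{equation*}
Hence $\mathfrak g$ contains $x_j\partial_i$. It therefore contains
\begin{equation*}
[E_j[x^a],x_j\partial_i]=x_j^a\partial_i\quad(i\ne j),\qquad E[x]-Z+\sum_{i\ne j}x_j\partial_i=\sum_i\partial_{\sigma_i}.
\end{equation*}
The $x$-components of the fields in $\mathfrak g$ thus form a Lie algebra containing $x_j^a\partial_i$ for all $i,j,a$. If $p$ is a monomial in $x_1,\dots,x_{j-1}$ and $i\ge j$, then $[p\,\partial_j,x_j^{a+1}\partial_i]=(a+1)p\,x_j^a\partial_i$. Induction on $j$, with $i=\min\{j+1,N\}$, gives every monomial multiple of $\partial_N$. By relabeling, we get every polynomial vector field, and these are dense among the smooth fields on $\mathcal B$.

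The map $\Psi$ is a $C^r$ limit of compositions of autonomous flows. By Lemma~\ref{lem:words}, there is a word in $E[1],E[x^3],Z$ whose $x$-component is as close to $\Psi$ on $\mathcal K$ as we wish. Follow it by a word that approximates $\exp(-t\sum_i\partial_{\sigma_i})$ with $t$ large. The resulting word is good.

\textit{Step 3: drift and kicks.} Let $f_1$ be the polynomial of degree at most $7$ that equals $x^3+O(x^4)$ at $0$ and $-(x-1)^3+O((x-1)^4)$ at $1$. Put $f_\varepsilon(x)=\varepsilon^{-3}f_1(\varepsilon x)$. As $\varepsilon\to0$, we have $f_\varepsilon(x)\to x^3$ and $f_\varepsilon(x+1/\varepsilon)\to-x^3$, with all derivatives on compact sets. In the good word, replace $\exp(tE[x^3])$ by $\exp(tE[f_\varepsilon])$ if $t>0$, and by
\begin{equation*}
\exp(-E[1]/\varepsilon)\circ\exp(|t|E[f_\varepsilon])\circ\exp(E[1]/\varepsilon)
\end{equation*}
if $t<0$. For small $\varepsilon$ the word remains good. It now consists of forward drifts along $E[f_\varepsilon]$ and kicks along $E[1]$ or $Z$.

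Insert short drifts at both ends and between consecutive kicks. Let $f$ be the positive multiple of $f_\varepsilon$ for which the total drift time becomes $2\pi$. For large $M$, move each kick to the nearest of the times $t_j=(2j-1)\pi/M$, $1\le j\le M$. We obtain a good map given by the flow of $E[f]$ over $[0,2\pi]$, interrupted at each $t_j$ by a kick $\exp(a_jE[1]+b_jZ)$, which may be trivial.

\textit{Step 4: coding the kicks.} The numbers $\cos(t_j-1)$ are distinct because $\pi$ is irrational. The functions $\mu\mapsto1/(\mu-\cos(t_j-1))$ are therefore linearly independent, and each nontrivial rational relation among them holds for only finitely many $\mu$. Choose $\mu>1$ so that the values of
\begin{equation*}
h(t)=\frac1{\mu-\cos(t-1)}
\end{equation*}
at $t_1,\dots,t_M$ are rationally independent. Fix $A>\max_j\{|a_j|,|b_j|\}$. By Kronecker's theorem, after an arbitrarily small change of the kicks there are $\omega_2,\omega_3\in\R$ with $a_j=A\cos(\omega_2h(t_j))$ and $b_j=A\cos(\omega_3h(t_j))$ for all $j$. Put
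\begin{equation*}
\psi_1=Mt+\pi,\quad \psi_2=\omega_2h,\quad\psi_3=\omega_3h,\qquad \Pi_\rho(z)=\frac{1-\rho^2}{2\pi(1+\rho^2-2\rho\re z)}\quad(0<\rho<1),
\end{equation*}
and consider
\begin{equation}\label{eq:forced}
\dot x_i=f(x_i)+AM\,\Pi_\rho(z_1)\,(\re z_2+S\re z_3),\qquad\dot\sigma_i=f'(x_i),
\end{equation}
with $z_s=\ee^{\ii\psi_s(t)}$. As $\rho\to1$, the measure $M\Pi_\rho(z_1)\,dt$ tends to the sum of unit masses at the $t_j$. Use the new time with differential $(1+M\Pi_\rho(z_1))\,dt$, which runs over $[0,2\pi+M]$. Then~\eqref{eq:forced} is a combination of $E[f]$, $E[1]$ and $Z$ with bounded coefficients. These converge in $L^1$ to the piecewise constant coefficients of the kicked flow, each kick taking unit time. By Gronwall's inequality the period maps converge in $C^r$. Fix $\rho$ so that the period map of~\eqref{eq:forced} is good.

\textit{Step 5: generating the signals.} Choose $\kappa$ with $\ee^{-\kappa}<\Lambda^{-r}$. On $\mathbb C^4$, consider
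\begin{equation}\label{eq:driver}
\dot z_0=\ii z_0+\kappa(1-|z_0|^2)z_0,\qquad
\dot z_s=\ii\psi_s'z_s+\kappa\,\Pi_{\rho'}(z_0)\bigl(\ee^{\ii\psi_s(0)}-z_s\bigr),\quad s=1,2,3.
\end{equation}
Here $\psi_s'$ is expressed through $z_0=\ee^{\ii t}$: we have $\psi_1'=M$, and $\psi_s'=-\omega_s\im(\ee^{-\ii}z_0)/(\mu-\re(\ee^{-\ii}z_0))^2$ for $s=2,3$. Along $z_0=\ee^{\ii t}$, the variable $\zeta_s=\ee^{-\ii\psi_s}z_s$ satisfies
\begin{equation*}
\dot\zeta_s=\kappa\,\Pi_{\rho'}(\ee^{\ii t})\bigl(\ee^{\ii(\psi_s(0)-\psi_s(t))}-\zeta_s\bigr).
\end{equation*}
This equation has a unique $2\pi$-periodic solution. It satisfies $|\zeta_s|\le1$ and
\begin{equation*}
|\zeta_s-1|\le\frac{\kappa}{1-\ee^{-\kappa}}\int_0^{2\pi}\Pi_{\rho'}(\ee^{\ii t})\,\bigl|\ee^{\ii(\psi_s(0)-\psi_s(t))}-1\bigr|\,dt\longrightarrow0\qquad(\rho'\to1).
\end{equation*}
For $\rho'$ near $1$, system~\eqref{eq:driver} thus has a periodic orbit along which the period map of~\eqref{eq:forced} is good. The nontrivial multipliers of this orbit have moduli $\ee^{-4\pi\kappa}$ and $\ee^{-\kappa}$.

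Consider the return map of~\eqref{eq:forced}--\eqref{eq:driver} to $\{\arg z_0=0\}$, in the variables $(z,x,\xi)$. It has an invariant manifold on which it is conjugate to a member of $\mathcal N$. Its normal derivative there is block triangular, and all diagonal blocks have norm less than $\Lambda^{-r}$. Hence the system stably realizes the target.

\textit{Step 6: removing denominators.} Three denominators occur, namely those of $\Pi_\rho(z_1)$ and $\Pi_{\rho'}(z_0)$, and $\mu-\re(\ee^{-\ii}z_0)$. Each is an affine function $D(z)$ that is positive on the invariant manifold. Replace $1/D$ by a new variable $w$ with $\varepsilon\dot w=1-D(z)w$, and apply Lemma~\ref{lem:persist}(ii). The result has the form~\eqref{eq:poly}, with $8+3=11$ controller variables and $\deg P_\nu\le4$.
\end{proof}

\section{Circuits with a Given Interaction Matrix}\label{sec:circuits}

A \textit{circuit} with matrix $C\in\R^{n\times n}$ is a system
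\begin{equation}\label{eq:circuit}
\tau_a\dot u_{a,i}=f_a(u_{a,i})+\sum_{b=1}^nC_{ab}U_b,\qquad U_b=\sum_{i=1}^{N_b}u_{b,i},
\end{equation}
where $1\le a\le n$ and $1\le i\le N_a$. Here $N_1=N$ is arbitrary, $N_a=1$ for $a>1$, the $\tau_a$ are positive, and the $f_a$ are polynomials of degree at most $7$. The splitting rates are $f_a'(u_{a,i})/\tau_a$. We call $C$ \textit{(stably) universal} if every target is (stably) realized by a circuit with matrix $C$. In Sect.~\ref{sec:main}, cluster sizes will give us control of $N$, $\tau_a$ and $f_a$, while $C$ will be imposed by the coupling.

\begin{lemma}\label{lem:T}
For some $k$ there is a stably universal matrix $T\in\R^{k\times k}$.
\end{lemma}

\begin{proof}
Powers of linear forms span the polynomials. So we can fix linear forms $\ell_1,\dots,\ell_B$ in $(S,y)\in\R^{12}$ such that every polynomial of degree at most $4$ equals $\sum_bp_b(\ell_b)$ with $\deg p_b\le4$. Given~\eqref{eq:poly}, write $P_\nu=\sum_bp_{\nu b}(\ell_b)$ for $0\le\nu\le11$. Introduce variables $w_{\nu b}$, put $G_\nu=\sum_b(w_{\nu b}-\ell_b)$, and consider
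\begin{align*}
\eta\,\dot x_i&=\eta f(x_i)+\{G_0\},\\
\eta\,\dot y_\nu&=-y_\nu+\{y_\nu+G_\nu\},\\
\varepsilon\,\dot w_{\nu b}&=-w_{\nu b}+\eta\,p_{\nu b}(w_{\nu b})+\{\ell_b\}.
\end{align*}
This is a circuit with $k=12+12B$. Its matrix $T$ is given by the linear forms in braces, so it does not depend on the target.

For small $\eta$ and bounded $(x,y)$, the last equation has an attracting equilibrium $w_{\nu b}=\ell_b+\eta\,p_{\nu b}(\ell_b)+O(\eta^2)$. The reduced system is~\eqref{eq:poly} up to $O(\eta)$, with the additional splitting rates $-1/\eta$. By Lemmas~\ref{lem:poly} and~\ref{lem:persist}, it stably realizes the target for small $\eta$. Fix such an $\eta$. The splitting rates of the $w_{\nu b}$ are $(-1+O(\eta))/\varepsilon$, so Lemma~\ref{lem:persist}(ii) applies as $\varepsilon\to0$.
\end{proof}

We fix $k$ and $T$ from now on. \textit{Eliminating} the last index $n$ of a matrix $C$ with \textit{pivot} $C_{nn}\ne0$ means passing to the matrix $(C_{ab}-C_{an}C_{nb}/C_{nn})_{a,b<n}$.

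\begin{definition}
A matrix $C\in\R^{n\times n}$ \textup{reduces to} $T$ if there is a real diagonal matrix $\Delta$ with $\Delta_{11}=0$ such that eliminating $n,n-1,\dots,k+1$ from $C+\Delta$ meets only nonzero pivots and yields $T$. It reduces \textup{stably} if, in addition, all pivots are negative, $\Delta_{aa}=0$ for $a\le k$, and $\Delta_{aa}<0$ for $a>k$.
\end{definition}

\begin{lemma}\label{lem:reduce}
A matrix that reduces (stably) to $T$ is (stably) universal.
\end{lemma}

\begin{proof}
Take a circuit with matrix $T$ that stably realizes the target. For the circuit with matrix $C$, use $f_a(u)+\Delta_{aa}u$ and the same $\tau_a$ for $a\le k$, and use $\Delta_{aa}u$ for $a>k$. Since $\Delta_{11}=0$ and $N_a=1$ for $a>1$, the added terms turn $C$ into $C+\Delta$ in~\eqref{eq:circuit}. As $\tau_n\to0$, the last variable is fast, and it is hyperbolic because the pivot is nonzero. The reduced system is obtained by eliminating the index $n$. The same holds for $n-1,\dots,k+1$. Now choose $\tau_{k+1},\dots,\tau_n$ sufficiently small, in this order, applying Lemma~\ref{lem:persist}(ii) each time. In the stable case every fast variable is attracting, the old splitting rates are unchanged, and the new rates $\Delta_{aa}/\tau_a$ tend to $-\infty$.
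\end{proof}

A dimension count would only suggest complex solutions $\Delta$. To obtain real ones, we correct one column at a time by solving linear equations.

\begin{lemma}\label{lem:algebra}
Let $n=k2^k$. There is a nonzero polynomial $R$ in $C_{11}$ and the off-diagonal entries of $C\in\R^{n\times n}$ such that $C$ reduces to $T$ whenever $R(C)\ne0$.
\end{lemma}

\begin{proof}
For $0\le j\le k$, let $\mathcal C_j$ be the affine space of square matrices of size $k2^{k-j}$ whose first $j$ columns are those of $T$, padded with zeros. Thus $\mathcal C_0=\R^{n\times n}$ and $\mathcal C_k=\{T\}$. We show by downward induction that a generic element of $\mathcal C_j$ reduces to $T$.

Let $C\in\mathcal C_{j-1}$, and let $I$ and $J$ be the first and second halves of its index set. Let $t\in\R^I$ be the padded $j$th column of $T$. Define a vector $x$, a diagonal matrix $\Delta_J$ and a matrix $C'$ by
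\begin{equation*}
C_{Ij}+C_{IJ}\,x=t,\qquad C_{Jj}+(C_{JJ}+\Delta_J)\,x=0,\qquad C'=C_{II}-C_{IJ}(C_{JJ}+\Delta_J)^{-1}C_{JI}.
\end{equation*}
These are rational functions of $C$. We restrict them to the set where $C_{IJ}$ is invertible, all entries of $x$ are nonzero, and all trailing principal minors of $C_{JJ}+\Delta_J$ are nonzero. There $C'$ results from adding $\Delta_J$ and eliminating $J$. Hence $C$ reduces to $T$ whenever $C'$ does.

The $j$th column of $C'$ is $C_{Ij}+C_{IJ}x=t$. The earlier columns are unchanged, because they vanish on $J$. So $C'\in\mathcal C_j$. Moreover, every $C'\in\mathcal C_j$ is attained. With $e_j$ the $j$th unit vector, take
\begin{equation*}
C=\begin{pmatrix}C'-\mathbf 1e_j^\top&\mathrm{Id}\\ \mathbf 1e_j^\top&-\mathrm{Id}\end{pmatrix}\in\mathcal C_{j-1},
\end{equation*}
for which $x=\mathbf 1$ and $\Delta_J=0$. The rational map $C\mapsto C'$ is therefore defined for generic $C$, and it pulls back a nonzero polynomial on $\mathcal C_j$ to a nonzero rational function. This completes the induction.

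We have found a nonzero polynomial on $\mathcal C_0$ outside whose zero set $C$ reduces to $T$. Reducibility does not depend on $C_{22},\dots,C_{nn}$. Expand the polynomial in these variables, and let $R$ be any nonzero coefficient.
\end{proof}

\section{Universality of the Phase-Difference System}\label{sec:main}

We now place light clusters in the field of a locked state of heavy clusters. The heavy weights will set the polynomials $f_a$, and the light weights will set the constants $\tau_a$.

\begin{definition}\label{def:host}
A \textup{host} for $g$ consists of weights $m_1,\dots,m_q>0$, phases $\phi_1,\dots,\phi_q$, \textup{sites} $\vartheta_1,\dots,\vartheta_n\in\T$, and $\Omega\in\R$, such that $v(\theta)=\sum_jm_jg(\phi_j-\theta)$ has the following properties.
\begin{enumerate}[(H1)]
\item The $q+9n$ quantities $v(\phi_j)-\Omega$ and $(v-\Omega)^{(s)}(\vartheta_a)$, $0\le s\le8$, vanish, and their derivative with respect to $(m,\phi,\Omega)$ is surjective.
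\item The point $\phi$ is a hyperbolic equilibrium of~\eqref{eq:weighted} modulo rotations.
\end{enumerate}
The host is \textup{stable} if this equilibrium is a sink and $v'(\phi_j)<0$ for all $j$.
\end{definition}

For $U\in\R^n$ and $w\in\R^q$ with $w_1=0$, put
\begin{equation*}
\Gamma(\theta)=\sum_jm_jg'(\phi_j-\theta)w_j+\sum_bg'(\vartheta_b-\theta)U_b,\qquad F_j=v'(\phi_j)w_j+\Gamma(\phi_j).
\end{equation*}
When $U=0$, the map $w\mapsto(F_j-F_1)_{j\ge2}$ is the linearization at the equilibrium in (H2). So the equations $F_1=\dots=F_q$ determine $w$ as a linear function of $U$. With this $w$, define the \textit{response matrix} $C$ of the host by
\begin{equation}\label{eq:response}
\Gamma(\vartheta_a)-F_1=\sum_bC_{ab}U_b.
\end{equation}

\begin{remark}\label{rem:open}
The quantities in (H1) and their first derivatives involve at most nine derivatives of $g$. A zero of a submersion persists under $C^1$-small perturbations. Hence, if $g$ has a (stable) host, every smooth coupling sufficiently close to $g$ in $C^9$ has a nearby (stable) host, with a nearby response matrix.
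\end{remark}

\begin{lemma}\label{lem:host}
If a smooth coupling has a (stable) host with a (stably) universal response matrix, then it is (stably) universal.
\end{lemma}

\begin{proof}
Take a circuit~\eqref{eq:circuit} with the response matrix that realizes the target (stably). For small $\delta>0$, add $N_a$ clusters of weight $\delta^7/\tau_a$ at each site $\vartheta_a$. The field becomes
\begin{equation*}
v_\delta(\theta)=\sum_jm_jg(\phi_j-\theta)+\delta^7\sum_a\frac{N_a}{\tau_a}\,g(\vartheta_a-\theta).
\end{equation*}
Since $\deg f_a\le7$, the coefficients of the polynomial $x\mapsto\delta^8f_a(x/(\delta\tau_a))$ are smooth in $\delta$ and vanish at $\delta=0$. By (H1) and the implicit function theorem, we can let $(m,\phi,\Omega)$ depend smoothly on $\delta$, starting from the host, so that
\begin{equation*}
v_\delta(\phi_j)=\Omega,\qquad v_\delta(\vartheta_a+x)=\Omega+\delta^8f_a\Bigl(\frac{x}{\delta\tau_a}\Bigr)+O(x^9).
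\end{equation*}
Write the phases of the heavy and light clusters as
\begin{equation*}
\theta_j=\psi+\phi_j+\delta^8w_j\quad(w_1=0),\qquad \theta_{a,i}=\psi+\vartheta_a+\delta\tau_au_{a,i}.
\end{equation*}
Then $(u,w)$ are local coordinates modulo rotations. For bounded $(u,w)$, the field at $\psi+\theta$ is $v_\delta(\theta)+\delta^8\Gamma(\theta)+O(\delta^9)$, where $\Gamma$ refers to the original host. Therefore $\dot\theta_j=\Omega+\delta^8F_j+O(\delta^9)$. Subtracting $\dot\psi=\dot\theta_1$ from all velocities gives
\begin{align*}
\dot w_j&=F_j-F_1+O(\delta),\\
\tau_a\dot u_{a,i}&=\delta^7\bigl(f_a(u_{a,i})+\Gamma(\vartheta_a)-F_1+O(\delta)\bigr),
\end{align*}
with remainders that are smooth in $(u,w,\delta)$.

In the time $\delta^7t$, this is a system as in Lemma~\ref{lem:persist}(ii). Its fast part is hyperbolic by (H2), and its reduced system is the circuit by~\eqref{eq:response}. In the same time, the splitting rates are $f_a'(u_{a,i})/\tau_a+O(\delta)$ for the light clusters and $\delta^{-7}(v'(\phi_j)+O(\delta))$ for the heavy ones. So for small $\delta$ the weighted system realizes the target, and it does so stably in the stable case. Lemma~\ref{lem:integer} finishes the proof.
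\end{proof}

The main result follows because a regular polygon is a host for almost every coupling with enough harmonics.

\begin{theorem}[Generic universality]\label{thm:generic}
There is an absolute constant $L_0$ such that for every $L\ge L_0$ there is a nonzero polynomial $R_L$ on $\mathcal G_L$ with the following property. If $g\in\mathcal G_L$ and $R_L(g)\ne0$, then $g$ is universal, and so is every smooth coupling sufficiently close to $g$ in $C^9$.
\end{theorem}

\begin{proof}
Let $n=k2^k$, $L_0=n^2$, $L\ge L_0$ and $q=L+1$. Write
\begin{equation*}
g'(x)=\sum_{0<|l|\le L}c_l\,\ee^{-\ii lx},\qquad c_l=\tfrac12\,l\alpha_l\ee^{-\ii\beta_l}=\overline{c_{-l}}\quad(l>0).
\end{equation*}
We impose the generic conditions
\begin{equation}\label{eq:nondeg}
c_l\ne0,\qquad\re(c_l+c_{l-q})\ne0,\qquad l=1,\dots,L.
\end{equation}
Take $m_j=1$, $\phi_j=2\pi j/q$ and $\Omega=0$. Fix sites $\vartheta_1,\dots,\vartheta_n\in(0,2\pi/q)$ such that the differences $\vartheta_a-\vartheta_b$, $a\ne b$, are nonzero and distinct.

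We first check that this is a host. Since $q>L$, we have $v\equiv0$. The variations of $v-\Omega$ with respect to $(m,\phi,\Omega)$ are spanned by $1$, $g(\phi_j-\cdot)$ and $g'(\phi_j-\cdot)$. Suppose a trigonometric polynomial $p$ of degree at most $L$ is orthogonal to all of these. Then $p$ has mean zero, and the convolution $g*p$ has $q$ double zeros. As $2q>2L$, we get $g*p=0$, and then $p=0$ by~\eqref{eq:nondeg}. Thus every trigonometric polynomial of degree at most $L$ occurs as a variation. Moving the points of evaluation $\phi_j$ contributes nothing, since $v'\equiv0$. Because $q+9n\le2L+1$, Hermite interpolation gives (H1). The linearization at $\phi$ is circulant. Modulo rotations its eigenvalues are $q(c_l+c_{l-q})$, $1\le l\le L$, which gives (H2).

Next we compute the response matrix. Let $U=e_b$ and $\widehat w_l=\sum_jw_j\ee^{-\ii l\phi_j}$, so that $\widehat w_{l-q}=\widehat w_l$. Then
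\begin{equation*}
\Gamma(\theta)=\sum_{0<|l|\le L}c_l\bigl(\widehat w_l+\ee^{-\ii l\vartheta_b}\bigr)\ee^{\ii l\theta}.
\end{equation*}
The numbers $F_j=\Gamma(\phi_j)$ have sum zero, so they are equal exactly when they vanish. On the polygon, the frequencies $l$ and $l-q$ coincide. The condition is therefore
\begin{equation*}
c_l\bigl(\widehat w_l+\ee^{-\ii l\vartheta_b}\bigr)+c_{l-q}\bigl(\widehat w_l+\ee^{-\ii(l-q)\vartheta_b}\bigr)=0,\qquad l=1,\dots,L.
\end{equation*}
Put $\chi_l=c_lc_{l-q}/(c_l+c_{l-q})$ and $H(x)=\sum_{l=1}^L\chi_l\ee^{\ii(l-q/2)x}$. Solving for $\widehat w_l$ and substituting, we find
\begin{align}
C_{ab}&=\sum_{l=1}^L\chi_l\bigl(\ee^{\ii l\vartheta_a}-\ee^{\ii(l-q)\vartheta_a}\bigr)\bigl(\ee^{-\ii l\vartheta_b}-\ee^{-\ii(l-q)\vartheta_b}\bigr)\nonumber\\
&=4\sin\frac{q\vartheta_a}2\,\sin\frac{q\vartheta_b}2\;H(\vartheta_a-\vartheta_b).\label{eq:C}
\end{align}

With $R$ from Lemma~\ref{lem:algebra}, $R(C)$ is thus a rational function on $\mathcal G_L$. We claim that it is not identically zero. Restrict it to the subspace where $c_{q-l}=\overline{c_l}$ for $1\le l\le L$. There $\chi_l=c_l/2$, so $H$ ranges over all real-valued combinations of the $L$ exponentials $\ee^{\ii(l-q/2)x}$. Such a combination can take any real values at the $n^2-n+1\le L$ distinct points $\vartheta_a-\vartheta_b\in(-\pi,\pi)$: solve a Vandermonde system and take the real part. The sines in~\eqref{eq:C} are nonzero. Hence $C_{11}$ and the off-diagonal entries of $C$ are given on this subspace by a surjective linear map, which proves the claim.

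Let $R_L$ be the product of a numerator of $R(C)$ and $\prod_{l=1}^L|c_l|^2\re(c_l+c_{l-q})$. If $R_L(g)\ne0$, then $g$ has a host with $R(C)\ne0$. By Remark~\ref{rem:open}, so does every smooth coupling close to $g$ in $C^9$. Lemmas~\ref{lem:algebra}, \ref{lem:reduce} and~\ref{lem:host} show that all these couplings are universal.
\end{proof}

\begin{corollary}\label{cor:dense}
For $L\ge L_0$, almost every coupling with $L$ harmonics, $\alpha_l>0$ and $|\beta_l|<\pi/2$ is universal. The universal couplings contain an open dense subset of $C^\infty(\T)$.
\end{corollary}

\begin{proof}
The zero set of $R_L$ has measure zero and is nowhere dense in $\mathcal G_L$. Constants added to $g$ play no role, and trigonometric polynomials are dense in $C^\infty(\T)$.
\end{proof}

In the class of~\cite{source} the polygon is repelling, so the manifolds just constructed do not attract. For attractors we need another host.

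\begin{theorem}[Stable universality]\label{thm:stable}
There is an absolute constant $L_1$ with the following property. For every $L\ge L_1$ and $\beta>0$, there is $g\in\mathcal G_L$ with all $\alpha_l>0$ and $|\beta_l|<\beta$ such that every smooth coupling sufficiently close to $g$ in $C^9$ is stably universal.
\end{theorem}

\begin{proof}
We begin with the matrix. Let $n=k+k^2$, and label the last $k^2$ indices by the pairs $s=(a,b)$ with $a,b\le k$. For $\gamma>\max_a|T_{aa}|$, let $C^\gamma$ have all diagonal entries equal to $\gamma$, and
\begin{equation*}
C^\gamma_{ab}=T_{ab}+1\quad(a\ne b,\ a,b\le k),\qquad C^\gamma_{as}=-1,\quad C^\gamma_{sb}=1\quad(s=(a,b)).
\end{equation*}
All other entries are zero. Take $\Delta_{aa}=0$ for $a\le k$, and $\Delta_{ss}=-\gamma-\lambda_s$ with $\lambda_s>0$. The pivots are $-\lambda_s$, and elimination yields the entries $C^\gamma_{ab}-1/\lambda_{(a,b)}$. These equal $T_{ab}$ for a unique positive vector $\lambda$, and their derivative with respect to $\lambda$ is invertible. By the implicit function theorem, every matrix near $C^\gamma$ reduces stably to $T$.

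We now build a stable host with response matrix $C^\gamma$. Take $\Omega=0$ and $q=18n$ clusters of weight $1$, labeled $j=(a,p,\pm)$ with $1\le a\le n$ and $0\le p\le8$. For a large fixed integer $Q\ge9$, place the $q+n$ points $\phi_j,\vartheta_a$ at distinct multiples of $2\pi/Q$, so that different ordered pairs of distinct points have different differences in $\T$. We require $g(0)=0$ and, up to $O(x^9)$,
\begin{equation}\label{eq:design}
\begin{gathered}
g(\phi_{j'}-\phi_j+x)=x\quad(j'\ne j),\qquad g(\vartheta_b-\vartheta_a+x)=C^\gamma_{ab}\,x\quad(a\ne b),\\
g(\vartheta_b-\phi_j+x)=0,\qquad
g(\phi_j-\vartheta_a-x)=\begin{cases}\pm x^p&\text{if }j=(a,p,\pm),\\0&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
These conditions do not involve $\gamma$, and there are at most $9Q$ of them. By Hermite interpolation, they are met by a trigonometric polynomial $g_0$ of degree at most $L_1=5(Q-1)$. The function
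\begin{equation*}
g_1(x)=-\frac{d}{dx}\,\Bigl|\sum_{l=0}^{Q-1}\ee^{\ii lx}\Bigr|^{10}
\end{equation*}
is a combination of $\sin x,\dots,\sin L_1x$ with positive coefficients. It has a zero of order $9$ at each nonzero multiple of $2\pi/Q$ in $\T$. Hence $g=g_0+tg_1$ meets the same conditions for every $t$. For large $t$, it has $\alpha_l>0$ and $|\beta_l|<\beta$ for $l\le L_1$, and $\gamma:=g'(0)$ exceeds $\max_a|T_{aa}|$.

By~\eqref{eq:design}, $v(\phi_j)=0$ for any weights. The terms $\pm x^p$ cancel, so $v(\vartheta_a+x)=O(x^9)$. Varying the weights changes the $9n$ derivatives at the sites arbitrarily, while leaving the $v(\phi_j)$ fixed. The derivative of $v(\phi_j)$ with respect to $\phi$ is $w\mapsto\sum_{j'}(w_{j'}-w_j)$. Its range is the space of vectors with sum zero, and $\Omega$ supplies the remaining direction. This proves (H1). Modulo rotations, all eigenvalues equal $-q$, and $v'(\phi_j)=-(q-1)-\gamma<0$. So the host is stable.

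Since $g'(\vartheta_b-\phi_j)=0$, we have $w=0$ and $F_1=0$ in~\eqref{eq:response}. The response matrix is therefore $(g'(\vartheta_b-\vartheta_a))_{a,b}=C^\gamma$. By Remark~\ref{rem:open} and Lemmas~\ref{lem:reduce} and~\ref{lem:host}, all smooth couplings close to $g$ in $C^9$ are stably universal. Finally, remove the constant term of $g$ and, if $L>L_1$, add small positive multiples of $\sin lx$ for $L_1<l\le L$.
\end{proof}

\begin{remark}
An exceptional set in Theorem~\ref{thm:generic} is unavoidable. If all $\beta_l$ vanish, the phase-difference system is a gradient flow. Every nonempty compact invariant set then contains an equilibrium, so no target is carried. By Theorem~\ref{thm:stable}, no positive bound on the lags restores this simple picture when $L\ge L_1$.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}
The first example of~\cite{source} is $g(x)=4\sin(x+\pi/8)$, for which the constants of motion of~\cite{ws} exclude chaos. Let $L\ge L_0$, and perturb its $2L$ coordinates in $\mathcal G_L$ by a random vector that has a density, however small its support. With probability one, the perturbed coupling is universal by Theorem~\ref{thm:generic}.
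\end{example}

\begin{example}
Fix $g$ as in Theorem~\ref{thm:stable}, with $\beta\le\pi/2$. Let $\Phi$ be the product of $s$ copies of the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\T^2$. By structural stability, it has a neighborhood $\mathcal N$ consisting of transitive Anosov diffeomorphisms. Hence, for every $s\ge1$ and all sufficiently large $d$, the phase-difference system has a transitive hyperbolic attractor with $s$ positive Lyapunov exponents. It coexists with exponentially stable synchrony, which attracts all sufficiently short arcs. The case $s=1$ gives an affirmative answer to the question of~\cite{bick} recalled in Sect.~\ref{sec:intro}.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

Once the number of harmonics exceeds an absolute constant, almost every coupling produces approximations of all diffeomorphisms of closed connected manifolds in its large networks, and an open set of couplings produces them on attracting manifolds. The manifolds contain no equilibria, so they lie outside the basin of synchrony, and in particular outside any arc on which synchronization can be certified. For such couplings, a description of the invariant sets that is valid for all network sizes would have to include Anosov dynamics of arbitrarily high dimension.

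The motions we construct are slow and of small amplitude, and we have no useful estimate for $d_0$ or for the sizes of the basins. The constants $L_0$ and $L_1$ given by the proofs are far too large for applications. One harmonic is not enough, and we do not know whether some coupling with two harmonics is already universal.

\end{document}
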